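\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremexplore}{Exploration}
\newtheorem*{theoremgreedy}{Greediness}

\newcommand{\clamp}[1]{\left\llbracket#1\right\rrbracket}
\newcommand{\start}{S^{\mathrm{start}}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\val}{\mathit{val}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\low}{\mathit{low}}
\newcommand{\runX}{\mathcal{X}}
\newcommand{\runY}{\mathcal{Y}}

\begin{document}

\title{Short proofs for Value-Ramp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
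Ameloot and Van den Bussche proved that a greedy Value-Ramp agent eventually
avoids all rewardless cycles on reducible and restartable navigation problems.
We give a short proof, based on the lowest value that each state takes
infinitely often. The proof also removes their assumption on the initial
values and allows rewards of different sizes. The same tools give their
optimality theorems for deterministic tasks.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Value-Ramp is a reinforcement learning algorithm due to \citet{ramp}. It keeps
a table of state-action values, as Q-learning does \citep{watkins}, but the
values are natural numbers and each step of delay costs a constant $K$. The
values along a path to reward therefore tend to form a ramp.
\citet{ramp} establish two kinds of behavior, both of which we prove here from
the definitions.

\begin{theoremexplore}[Theorems~\ref{theo:explore} and~\ref{theo:sprint}]
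On a deterministic and connected task, an agent that keeps trying all actions
learns the optimal state values. Acting greedily on the learned values
produces optimal paths.
\end{theoremexplore}

\begin{theoremgreedy}[Theorem~\ref{theo:greedy}]
Consider a nondeterministic task with large rewards, where each reward
restarts the agent. Suppose reward can be forced from the start states, and
the states where it cannot be forced have escape routes to the start states.
Then an agent that only takes highest-valued actions eventually never closes a
cycle without reward.
\end{theoremgreedy}

The second result is the harder one, and it is our main subject. The
difficulty is that the values may fluctuate forever. The original proof, which
is the only earlier one we know, attaches to each value function a
``strategy'' of states whose values form an exact ramp. It steers the agent
with an eight-case scheduler, and shows that the scheduler keeps finding
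reward, preserves the strategy, and enlarges it. A further invariant controls
the agent once the steering stops. Altogether this takes eighteen auxiliary
properties.

We do not follow the learning process. We discard a finite prefix of the run,
so that everything that still happens does so infinitely often, and we record
the \emph{lowest} value of each state. These numbers do not fluctuate.
Moreover, when a state is at its lowest value, all actions still in use there
are tied. With this observation, a single extremal argument
(Lemma~\ref{lem:peak}) replaces the analysis of the scheduler, and no
invariant has to be maintained. The initial values play no role, which settles
a question in Remark~4.7 of \citet{ramp}.

Several ingredients come from earlier work. From \citet{ramp} we keep three
ideas: growing a set of solved states backwards from reward; using fairness to
steer the agent away from that set, or else to a low successor; and examining
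the highest wrong value. Evaluating an action by its worst successor also
underlies Min-Max LRTA* \citep{koenig}. Restricting attention to what recurs
is standard in real-time dynamic programming \citep{barto} and in verification
\citep{baier}, and \citet{xu} apply it to greedy Q-learning in games. Bounding
asynchronous updates separately from above and from below, as in
Section~\ref{sec:explore}, follows the pattern of \citet{bertsekas}. No result
of these works is used in our proofs.

\paragraph*{Outline}
Section~\ref{sec:alg} recalls the algorithm and proves two general lemmas.
Section~\ref{sec:explore} treats exploration. Section~\ref{sec:greedy} treats
greedy navigation and can be read directly after Section~\ref{sec:alg}.
Section~\ref{sec:conclusion} lists some open questions.

\section{The Value-Ramp algorithm}
\label{sec:alg}

\subsection{Tasks and values}

We use the model of \citet{ramp}. A \emph{task} $T=(S,\start,A,\delta,R)$
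consists of finite nonempty sets of states $S$, start states
$\start\subseteq S$, and actions $A$, together with a nonempty successor set
$\delta(s,a)\subseteq S$ and a reward $R(s,a)\in\mathbb{N}=\{0,1,\ldots\}$ for
each pair $(s,a)\in S\times A$. The pair is \emph{rewarding} if $R(s,a)>0$.

For a \emph{value function} $V:S\times A\to\mathbb{N}$, the value of state $s$
and its \emph{preferred} actions are
\[
    V[s]=\max_{a\in A}V(s,a),
    \qquad
    \pref(s,V)=\{a\in A\mid V(s,a)=V[s]\}.
\]
Fix an integer $K\geq1$ and write $\clamp{x}=\max(x,0)$. A
\emph{configuration} is a pair $(s,V)$. For $a\in A$ and $s'\in\delta(s,a)$,
the \emph{transition} $(s,V)\xrightarrow{a,\,s'}(s',V')$ executes $(s,a)$ and
changes only the value of that pair, to
\begin{equation}\label{eq:update}
    V'(s,a)=\clamp{V(s,a)+d},
    \quad\text{where } d=\max(V[s'],R(s,a))-K-V[s].
\end{equation}
Since $V(s,a)\leq V[s]$, we have
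\begin{equation}\label{eq:write}
    V'(s,a)\leq\clamp{\max(V[s'],R(s,a))-K},
    \quad\text{with equality if } a\in\pref(s,V).
\end{equation}

\subsection{Exploring and greedy runs}

A \emph{run} is an infinite sequence of consecutive transitions. It will be
convenient to let runs begin at any configuration, and not only at start
states; this only makes the theorems more general.

A run is \emph{exploring} if, for each configuration that occurs infinitely
often, every transition from it occurs infinitely often. A run is
\emph{greedy} if it executes only preferred actions and, for each
configuration that occurs infinitely often, every transition from it with a
preferred action occurs infinitely often. There is a greedy run from every
configuration: on successive visits to a configuration, rotate through its
transitions with a preferred action \citep[cf.][]{cycle}.

We say that a run \emph{visits} the states of its configurations and
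\emph{uses} the pairs that it executes.

\subsection{Steady runs}

Call an exploring or greedy run \emph{steady} if each of its transitions
occurs infinitely often. By~\eqref{eq:write}, no value ever exceeds the
maximum of the initial values and the rewards. A run thus contains only
finitely many distinct transitions, so \emph{every exploring or greedy run has
a steady suffix of the same kind}. In a steady run all configurations recur,
so the fairness condition applies to each of them.

The first lemma says that the value of a used pair was written by the run
itself.

\begin{lemma}[Origin]\label{lem:origin}
Suppose a steady run uses $(s,a)$ and contains the value function $V$. Then it
contains a value function $U$ and visits a state $s'\in\delta(s,a)$ such that
\[
    V(s,a)\leq\clamp{\max(U[s'],R(s,a))-K},
\]
with equality if the run is greedy.
\end{lemma}
\begin{proof}
Take an occurrence of $V$ that comes after some execution of $(s,a)$, and
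apply~\eqref{eq:write} to the last execution of $(s,a)$ before that
occurrence.
\end{proof}

The second lemma is our tool for proving upper bounds on values.

\begin{lemma}[Peak]\label{lem:peak}
Let $f:S\to\mathbb{N}$. Suppose that in a steady run the value of some visited
state $t$ exceeds $f(t)$ at some moment. Then the run has a configuration
$(s,V)$ with $V[s]>f(s)$ such that for every $a\in\pref(s,V)$ there is an
$s'\in\delta(s,a)$ with
\[
    V[s]\leq\max(f(s'),R(s,a))-K.
\]
\end{lemma}
\begin{proof}
Among the visited states $s$ and the value functions $V$ of the run with
$V[s]>f(s)$, maximize $w=V[s]$. The value of $s$ changes only when an action
is executed at $s$. By moving on to the next visit to $s$, we may therefore
assume that $(s,V)$ is a configuration of the run.

Let $a\in\pref(s,V)$. By fairness, $(s,a)$ is used. As $V(s,a)=w>0$,
Lemma~\ref{lem:origin} gives $U$ and $s'$ with $w+K\leq\max(U[s'],R(s,a))$.
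The choice of $w$ gives $U[s']\leq\max(w,f(s'))$. Since $w<w+K$, it follows
that $w+K\leq\max(f(s'),R(s,a))$.
\end{proof}

\section{Exploring deterministic tasks}
\label{sec:explore}

\subsection{Optimal values and optimal paths}

A task is \emph{DC} (deterministic and connected) if each $\delta(s,a)$ has a
single element, denoted $sa$, and every state can be reached from every other
state. An \emph{action-path} for $s_1$ is a sequence
$p=(s_1,a_1),\ldots,(s_n,a_n)$ with $n\geq1$ and $s_{i+1}=s_ia_i$ for $i<n$.
Its value is
\[
    \val(p)=\max_{1\leq i\leq n}\clamp{R(s_i,a_i)-iK}.
\]
Let $\opt(s)$ be the largest value of an action-path for $s$.%
\footnote{\citet{ramp} maximize over cycle-free action-paths. This gives the
same number, since cutting a path after its best pair and then deleting cycles
cannot lower its value.}
Splitting off the first pair of a path gives
\begin{equation}\label{eq:bellman}
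    \opt(s)=\max_{a\in A}q(s,a),
    \quad\text{where } q(s,a)=\clamp{\max(\opt(sa),R(s,a))-K}.
\end{equation}
A value function $V$ is \emph{optimal} if $V[s]=\opt(s)$ for all $s$. It is
\emph{consistent} if $V[s]=\clamp{\max(V[sa],R(s,a))-K}$ for all $s$ and all
$a\in\pref(s,V)$.

The next two statements are Theorem~3.1 (with Corollary~3.2) and Theorem~3.10
of \citet{ramp}.

\begin{theorem}[Optimal values]\label{theo:explore}
In an exploring run on a DC task, the value function is eventually constant,
optimal, and consistent.
\end{theorem}

A run fragment with configurations $(s_1,V_1),\ldots,(s_{n+1},V_{n+1})$ and
actions $a_1,\ldots,a_n$ is a \emph{value-sprint} if the inequality
$V_i[s_i]\leq V_i[s_{i+1}]-K$ holds for all $i<n$ and fails for $i=n$. Its
action-path is $p=(s_1,a_1),\ldots,(s_n,a_n)$.

\begin{theorem}[Optimal paths]\label{theo:sprint}
If a greedy run on a DC task begins with an optimal and consistent value
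function, then each of its value-sprints satisfies $\val(p)=\opt(s_1)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{theo:explore}}

Pass to a steady suffix. By fairness and connectedness, it uses every pair.
Below, $U$ and $V$ range over its value functions. Since all of them recur, a
value that changes in at most one direction is constant.

\paragraph*{Upper bound}
For $f=\opt$, the conclusion of Lemma~\ref{lem:peak} would give
$\opt(s)<V[s]\leq q(s,a)$, contrary to~\eqref{eq:bellman}. Hence
$V[s]\leq\opt(s)$ throughout, and then $V(s,a)\leq q(s,a)$ throughout by
Lemma~\ref{lem:origin}.

\paragraph*{Lower bound}
Suppose some state $s$ sometimes has a value below $\opt(s)$, and choose such
an $s$ with $\opt(s)$ largest. Call an action $a$ \emph{best} if
$q(s,a)=\opt(s)$. As $\opt(s)>0$, a best action satisfies
$\max(\opt(sa),R(s,a))=\opt(s)+K$. We always have $U[sa]\leq\opt(sa)$, with
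equality if $\opt(sa)>\opt(s)$, by the choice of $s$. Therefore
\[
    \max(U[sa],R(s,a))=\opt(s)+K\quad\text{for all }U.
\]
By~\eqref{eq:update}, executing a best action at $(s,U)$ adds
$\opt(s)-U[s]\geq0$ to its value. So the values of best actions are constant,
and $U[s]=\opt(s)$ whenever one of them is executed. Take such a $U$, and let
$b\in\pref(s,U)$. Then $\opt(s)=U(s,b)\leq q(s,b)$, so $b$ is best. The value
of $(s,b)$ is thus constantly $\opt(s)$, which contradicts the choice of~$s$.

\paragraph*{Constancy and consistency}
We now know that every $V$ is optimal. In~\eqref{eq:update} this gives
$d\leq q(s,a)-\opt(s)\leq0$, so all values are constant. For $a\in\pref(s,V)$
we have $V[s]=V(s,a)\leq q(s,a)\leq\opt(s)=V[s]$. Hence $V[s]=q(s,a)$, which
is consistency because $V[sa]=\opt(sa)$.\qed

\subsection{Proof of Theorem~\ref{theo:sprint}}

By consistency and~\eqref{eq:write}, the initial value function $V$ never
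changes. At the end of a value-sprint we have $V[s_n]>V[s_{n+1}]-K$, so
consistency gives $V[s_n]=\clamp{R(s_n,a_n)-K}$. Adding up the inequalities
for $i<n$, we obtain
\[
    \opt(s_1)=V[s_1]\leq V[s_n]-(n-1)K\leq\clamp{R(s_n,a_n)-nK}\leq\val(p).
\]
The reverse inequality holds by the definition of $\opt$.\qed

\section{Greedy navigation on nondeterministic tasks}
\label{sec:greedy}

\subsection{Reducibility and restartability}

Let $L_1$ be the set of states that have a rewarding action, and let
\[
    L_{i+1}=L_i\cup\{s\in S\mid\delta(s,a)\subseteq L_i
    \text{ for some }a\in A\}.
\]
A state is \emph{reducible} if it belongs to some $L_i$.

\begin{definition}\label{def:rr}
A task is \emph{RR} (reducible and restartable) if
\begin{enumerate}
    \item\label{rr:start} all start states are reducible;
    \item\label{rr:escape} from each non-reducible state to each start state
    there is a path whose intermediate states are non-reducible; and,
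    \item\label{rr:restart} $\delta(s,a)=\start$ for each rewarding pair
    $(s,a)$.
\end{enumerate}
Here, a path may step from $s$ to any state in $\bigcup_{a\in A}\delta(s,a)$.
\end{definition}

\subsection{The navigation theorem}

\begin{theorem}[Navigation]\label{theo:greedy}
Consider an RR task in which every nonzero reward exceeds $|S|K$. Each greedy
run, with any initial values, has a suffix in which a rewarding pair is
executed between any two visits to the same state.
\end{theorem}

\begin{remark}[Relationship with the original statement]
Theorem~4.6 of \citet{ramp} is the special case where all nonzero rewards
equal one number $M>|S|K$ and all initial values are below $M$.\qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:greedy}}

Let $\runX$ be a steady suffix of the run. Let $M>|S|K$ be the smallest
nonzero reward, which exists by condition~\ref{rr:start} of
Definition~\ref{def:rr}.

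\subsubsection{Proof idea}

We collect in a set $G$ the states from which the pairs used by $\runX$ force
reward. If $G$ contains the start states, we are done. Otherwise, we let the
environment avoid $G$ whenever it can. Lemma~\ref{lem:peak} shows that the
states then visited outside $G$ have value zero. The agent tries every action
at these states and still gains no value, which reducibility does not allow.

\subsubsection{Lowest values}

Let $\low(s)$ be the minimum of $V[s]$ over the value functions $V$ in
$\runX$.

\begin{property}\label{prop:low}
If $\runX$ uses $(s,a)$, then
\begin{enumerate}
    \item[(a)] $V(s,a)\geq\low(s)$ for every $V$ in $\runX$; and,
    \item[(b)] $\low(s)\geq
    \max\big(\min_{t\in\delta(s,a)}\low(t),\,R(s,a)\big)-K$.
\end{enumerate}
\end{property}
\begin{proof}
While the value of $(s,a)$ is below $\low(s)$, action $a$ is not preferred at
$s$, so the pair is not executed and keeps its value. It would thus never be
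executed again, contrary to steadiness. This proves~(a). By the equality in
Lemma~\ref{lem:origin}, the right-hand side of~(b) is at most $V(s,a)$, and
hence at most $V[s]$, for every $V$ in $\runX$.
\end{proof}

\subsubsection{Solved states}

Call a pair $(s,a)$ \emph{safe for} a set $B\subseteq S$ if it is rewarding or
$\delta(s,a)\subseteq B$. Choose a longest list $g_1,\ldots,g_m$ (possibly
empty) of distinct states visited by $\runX$ such that, for each $j$,
\begin{equation}\label{eq:list}
    \text{every pair $(g_j,a)$ used by $\runX$ is safe for
    $\{g_1,\ldots,g_{j-1}\}$.}
\end{equation}
Let $G=\{g_1,\ldots,g_m\}$. Each $g_j$ has a used pair, so $g_j\in L_j$ by
induction. Thus all states of $G$ are reducible.

\begin{property}\label{prop:positive}
If $s\notin G$ and $\runX$ uses a pair $(s,a)$ that is safe for $G$, then
$\low(s)>0$.
\end{property}
\begin{proof}
By~\eqref{eq:list} and Property~\ref{prop:low}(b), induction on $j$ gives
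$\low(g_j)\geq M-jK$. One more application of Property~\ref{prop:low}(b) gives
$\low(s)\geq M-(m+1)K$. This is positive because $m+1\leq|S|$.
\end{proof}

By~\eqref{eq:list}, each rewardless transition of $\runX$ from a state in $G$
leads to an earlier state of the list. Suppose $\start\subseteq G$. Then $G$
is nonempty, so $\runX$ visits it. From that moment $\runX$ stays in $G$,
because rewarding transitions lead to start states. It cannot return to a
state without reward, and the theorem follows.

From now on we assume $\start\not\subseteq G$, and we derive a contradiction.

\subsubsection{A pessimistic run}

Let $T'$ be the task obtained by shrinking each $\delta(s,a)$ to
\[
    \delta'(s,a)=
    \begin{cases}
        \delta(s,a)\setminus G
            & \text{if }\delta(s,a)\not\subseteq G;\\
        \{t\in\delta(s,a)\mid \low(t)\text{ is smallest}\}
            & \text{otherwise}.
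    \end{cases}
\]
Start a greedy run on $T'$ at a configuration of $\runX$, and let $\runY$ be a
steady suffix of it. The steady run $\runX$ contains every transition with a
preferred action from each of its configurations. By induction, \emph{every
transition of $\runY$ therefore occurs in $\runX$}. The function $\low$ still
refers to $\runX$.

\begin{property}\label{prop:zero}
Each configuration $(s,V)$ of $\runY$ with $s\notin G$ has $V[s]=0$.
\end{property}
\begin{proof}
Let $f$ equal $\low$ on $G$ and zero elsewhere. If the property fails, we can
apply Lemma~\ref{lem:peak} to the run $\runY$ on $T'$. We get a configuration
$(s,V)$ with $V[s]>f(s)$ such that each $a\in\pref(s,V)$ has an
$s'\in\delta'(s,a)$ with
\begin{equation}\label{eq:key}
    0<V[s]\leq\max(f(s'),R(s,a))-K\leq\low(s).
\end{equation}
The last inequality follows from Property~\ref{prop:low}(b): the pair $(s,a)$
is used by fairness, and $f(s')\leq\min_{t\in\delta(s,a)}\low(t)$ in both
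cases of the definition of $\delta'$.

For a pair that is not safe for $G$ we would have $R(s,a)=f(s')=0$,
which~\eqref{eq:key} excludes. So $(s,a)$ is safe for $G$ for every
$a\in\pref(s,V)$. Also, $V[s]\leq\low(s)$ and Property~\ref{prop:low}(a) show
that every action that $\runX$ uses at $s$ lies in $\pref(s,V)$. Hence
$s\in G$, since otherwise we could append $s$ to the list. But then
$V[s]\leq\low(s)=f(s)$, a contradiction.
\end{proof}

\subsubsection{Contradicting reducibility}

Let $W$ be the set of states outside $G$ that $\runY$ visits. This set is
nonempty. Indeed, if $\runY$ stayed in $G$, it would execute a rewarding pair
by~\eqref{eq:list}, and for such a pair $\delta'(s,a)=\start\setminus G$.

Let $s\in W$. By Property~\ref{prop:zero}, we have $\low(s)=0$, and all
actions are preferred whenever $\runY$ is at $s$. So $\runY$, and hence
$\runX$, executes every pair $(s,a)$ with every successor in $\delta'(s,a)$.
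By Property~\ref{prop:positive}, none of these pairs is safe for $G$.
Therefore
\begin{equation}\label{eq:trap}
    R(s,a)=0
    \quad\text{and}\quad
    \emptyset\neq\delta(s,a)\setminus G\subseteq W
    \qquad\text{for all }s\in W,\ a\in A.
\end{equation}
The first part shows that $W$ is disjoint from $L_1$. The second part shows
that if $W$ is disjoint from $L_i$, then it is disjoint from $L_{i+1}$. So no
state of $W$ is reducible.

Now take $s\in W$ and $s_0\in\start\setminus G$, and consider the path from
$s$ to $s_0$ given by condition~\ref{rr:escape} of Definition~\ref{def:rr}.
The path avoids $G$, because $s_0\notin G$ and its other states are
non-reducible. By~\eqref{eq:trap}, it stays in $W$. Thus $s_0\in W$, although
$s_0$ is reducible by condition~\ref{rr:start}. This contradiction proves
Theorem~\ref{theo:greedy}.\qed

\section{Conclusion and open questions}
\label{sec:conclusion}

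Both kinds of behavior of Value-Ramp can be read off from a steady suffix of
the run, by one extremal argument. For greedy navigation, this needs neither
exact ramp values nor a bound on the initial values. Two questions are left
open.

\paragraph*{Weaker restarts}
\citet{ramp} suggest letting rewarding pairs lead to arbitrary reducible
states. Our proof uses restartability in two places: to keep $\runX$ inside
$G$ when $\start\subseteq G$, and to make $\runY$ leave $G$ otherwise. Both
steps, and the escape condition, would have to be reconsidered.

\paragraph*{Learning time}
Fairness gives no bound on the length of the discarded prefix. If preferred
actions and successors are drawn uniformly at random, one can ask for the
expected time of the last rewardless cycle.

\end{document}
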